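\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fp}{\widehat{\partial}}
\newcommand{\nn}[1]{\|#1\|_n}

\title{\bf On Distributed ADMM With Nonconvex Regularisers\\ and Sharp Consensus Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
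This paper studies the decentralised minimisation of a sum of smooth nonconvex local costs and a shared regulariser, by agents that communicate only through weighted averaging. Mafakheri, Manton and Shames analysed a modified ADMM for this problem, assuming that the regulariser is convex and that the number of consensus steps per iteration grows logarithmically. We remove both requirements. When the averages are tracked and each proximal step is triggered by a private coin, one consensus step per iteration suffices for every proper lower semicontinuous regulariser, provided that the objective is bounded below. Almost surely every limit point is a KKT point, and the mean squared residual over $T$ iterations is $\cO(1/T)$. For coercive semialgebraic problems the whole sequence converges. We also find sharp schedules for the unmodified algorithm. In particular, for bounded iterates its logarithmic coefficient can be lowered to any number above one half, but not to one half.
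\end{abstract}

\section{Introduction}
Decentralised methods cope well with nonconvex smooth costs, but much less is known when the nonsmooth term is nonconvex too. We consider
\begin{equation}\label{P}
\underset{x\in\RR^p}{\mbox{minimise}}\quad f(x):=\sum_{i=1}^n f_i(x)+g(x),
\end{equation}
where the smooth function $f_i$ is known only to agent $i$ and the regulariser $g$ is known to all $n$ agents. We ask only that $g$ be proper and lower semicontinuous (lsc). This admits the $\ell_0$ penalty, as well as rank, orthogonality and integrality constraints.

With a central node, the Alternating Direction Method of Multipliers (ADMM) finds stationary points of \eqref{P} \cite{HLR}, even if $g$ is nonconvex \cite{LP,TP}. The same holds wherever exact averages are available, for instance through a spanning tree of a fixed graph. Mafakheri, Manton and Shames \cite{MMS} use local averaging alone. They replace the central node by $t_r$ consensus steps in iteration $r$, in the spirit of \cite{CO}. Their main theorem states that every limit point is a KKT point if $g$ is convex and
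\begin{equation}\label{old}
t_r\ \ge\ \frac{(1+\zeta)\log r+\log c}{\log\rho^{-1}}\qquad\text{for some }\zeta>0,
\end{equation}
where $c\rho^{t}$ bounds the contraction factor of $t$ consensus steps. The proof also assumes bounded iterates, and it gives no rate.

Gradient tracking methods need only a constant number of consensus steps. For convex $g$ this is shown in \cite{NEXT,SONATA}, and \cite{CCS} adds convergence of the whole sequence under a {\L}ojasiewicz inequality. Weakly convex regularisers are treated in \cite{HPN,Zhou}. Compact submanifolds are treated in \cite{DHW,HD}, with agents that start close to agreement. These analyses use a proximal map that is Lipschitz in the region visited. More general regularisers are allowed in \cite{ZY}, but the limit points obtained for them are stationary for a penalised problem and need not be consensual.

The obstacle for general $g$ is that its proximal map is discontinuous. An arbitrarily small consensus error can then keep two agents far apart forever (Section~\ref{ex}). To our knowledge, no method based on inexact averaging alone has been shown to reach stationary points of \eqref{P} for every lsc regulariser. This paper makes three contributions.
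\begin{itemize}
\item We give a randomised modified ADMM whose limit points are almost surely KKT points for every such regulariser, with one consensus step per iteration. The initial points are arbitrary, the graph may vary with time, and the iterates are not assumed bounded.
\item We prove an $\cO(1/T)$ rate and, under a {\L}ojasiewicz inequality, almost sure convergence of the whole sequence.
\item For the unmodified algorithm of \cite{MMS}, we replace \eqref{old} by three weaker conditions, each with a matching counterexample.
\end{itemize}

Section~\ref{pre} collects notation and background. Section~\ref{main} states the algorithms and theorems, and Section~\ref{proofs} proves the convergence results. Section~\ref{ex} contains the counterexamples, and Section~\ref{con} concludes.

\section{Preliminaries}\label{pre}
\subsubsection*{Notations}
For an array $v=(v_1,\dots,v_n)$ of vectors, put
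\[
\bar v:=\frac1n\sum_i v_i,\qquad \tilde v_i:=v_i-\bar v,\qquad \nn{v}^2:=\frac1n\sum_i\|v_i\|^2=\|\bar v\|^2+\nn{\tilde v}^2 .
\]
A matrix $M$ acts on arrays by $(Mv)_i=\sum_jM_{ij}v_j$, and $\|M\|$ is its spectral norm. A single vector is identified with the corresponding constant array. We write $J:=n^{-1}\mathbf 1\mathbf 1^T$.

\subsubsection*{Graphs}
A \emph{consensus step} replaces $v$ by $Wv$, where $W$ is doubly stochastic and $W_{ij}=0$ unless $j=i$ or $i$ can hear $j$. If $M$ is doubly stochastic, then
\begin{equation}\label{mix}
\overline{Mv}=\bar v,\qquad \nn{\widetilde{Mv}}\le\|M-J\|\,\nn{\tilde v}.
\end{equation}
If $M$ is a product of $t$ such matrices $W$ with $\|W-J\|\le\rho$, then $\|M-J\|\le\rho^t$. The weight matrices in \cite{MMS} are positive on the diagonal and on the edges of a connected graph. For them $W^TW$ is irreducible and positive semidefinite, so $\|W-J\|<1$.

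\subsubsection*{Subdifferentials and Proximal Maps}
We denote the Fr\'echet subdifferential by $\fp$ \cite[Ch.~8]{RW}. A point $x$ is \emph{stationary} if $0\in\fp f(x)$, and $f(x)$ is then a \emph{stationary value}. A function $h$ is \emph{$L$-smooth} if $\nabla h$ is $L$-Lipschitz. In that case
\begin{equation}\label{desc}
|h(v)-h(x)-\langle\nabla h(x),v-x\rangle|\le\tfrac L2\|v-x\|^2 .
\end{equation}
We set $\prox_G(y):=\argmin_v\{G(v)+\frac12\|v-y\|^2\}$. For proper, lsc and convex $G$, this map is single-valued and nonexpansive.

\begin{lemma}\label{lprox}
Let $G$ be proper and lsc.
\begin{enumerate}[(i)]
\item If $z\in\prox_G(y)$, then $y-z\in\fp G(z)$.
\item If $z^k\in\prox_G(y^k)$ and $(y^k,z^k)\to(y,z)$, then $z\in\prox_G(y)$ and $G(z^k)\to G(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Fermat's rule. For (ii), minimality gives $\limsup G(z^k)+\frac12\|z-y\|^2\le G(v)+\frac12\|v-y\|^2$ for all $v$. Lower semicontinuity yields the first claim, and the choice $v=z$ then yields the second.
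\end{proof}

\begin{definition}\label{dloj}
The function $f$ has the (two-sided) \emph{{\L}ojasiewicz property} with exponent $\alpha\in[\frac12,1)$ if every stationary point $x^*$ admits $C,\varrho>0$ such that
\[
|f(x)-f(x^*)|^\alpha\le C\dist(0,\fp f(x))\quad\text{whenever}\quad\|x-x^*\|+|f(x)-f(x^*)|<\varrho .
\]
\end{definition}
A proper lsc semialgebraic function has finitely many stationary values, and it has this property for some $\alpha$ \cite{BDLS}.

\section{Algorithms and the Main Results}\label{main}
The following assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item Each $f_i:\RR^p\to\RR$ is $L$-smooth, with $L>0$.
\item The function $g$ is proper and lsc, and $f$ is bounded below.
\item Every consensus step uses a doubly stochastic matrix $W$ with $\|W-J\|\le\rho<1$. The matrix may be nonsymmetric and may change from step to step.
\item The penalty parameter satisfies $\beta>2L$.
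\end{enumerate}
Assumption (A4) is equivalent to the condition $\frac{\beta-L}{2}>\frac{L^2}{\beta}$ of \cite{MMS}. We use the rescaled quantities
\[
S_i:=\frac{f_i}{\beta},\qquad S:=\frac1n\sum_iS_i,\qquad G:=\frac{g}{n\beta},\qquad F:=S+G=\frac{f}{n\beta},\qquad\kappa:=\frac L\beta<\frac12 .
\]
Since $G\ge\inf F-S$ and $S$ is $\kappa$-smooth, the function $G+\frac12\|\cdot-y\|^2$ is coercive. Hence $\prox_G(y)$ is never empty.

Agent $i$ holds a primal variable $x_i$, a multiplier $\lambda_i$, and a copy $w_i$ of the central variable. Given $w_i^{r+1}$, its local ADMM step is
\begin{equation}\label{local}
x_i^{r+1}=\argmin_x\Big\{f_i(x)+\langle\lambda_i^r,x\rangle+\frac\beta2\|x-w_i^{r+1}\|^2\Big\},\qquad
\lambda_i^{r+1}=\lambda_i^r+\beta(x_i^{r+1}-w_i^{r+1}).
\end{equation}
Put $u_i^r:=x_i^r+\lambda_i^r/\beta$. Centralised ADMM gives all agents the same point $w_i^{r+1}\in\prox_G(\bar u^r)$. The method of \cite{MMS}, run without its stopping test, approximates $\bar u^r$ instead.

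\begin{algo}[Distributed ADMM \cite{MMS}]\label{A1}
Choose $x^0$ and $\lambda^0$. In iteration $r=0,1,\dots$, let $M_r$ be the matrix of $t_r\ge1$ consensus steps. Each agent sets $w_i^{r+1}\in\prox_G((M_ru^r)_i)$ and performs \eqref{local}.
\end{algo}

We make two changes. First, the estimate $y_i$ of $\bar u$ is carried over between iterations, as in tracking methods \cite{NEXT,DHW}. Second, an agent uses its proximal point only when a private coin tells it to, and it then weights the displacement by $n$. A lone active agent thus moves the network average almost onto its own proximal point, and conflicting proximal points are seldom averaged.

\begin{algo}[Randomised distributed ADMM]\label{A2}
Fix $t\ge1$ and $\theta\in(0,1]$. Choose any $x^0$, and set $\lambda_i^0=-\nabla f_i(x_i^0)$, $w^0=x^0$ and $y^0=u^0$. In iteration $r=0,1,\dots$, let $M_r$ be the matrix of $t$ consensus steps.
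\begin{enumerate}
\item Agent $i$ picks any $z_i^r\in\prox_G(y_i^r)$. It then draws an independent coin $\xi_i^r\in\{0,1\}$ with mean $\theta/n$, and sets $b_i^r=n\xi_i^r(z_i^r-w_i^r)$.
\item In the same $t$ consensus steps, the agents compute $w^{r+1}=M_r(w^r+b^r)$ and $M_ry^r$.
\item Agent $i$ performs \eqref{local} and sets $y_i^{r+1}=(M_ry^r)_i+u_i^{r+1}-u_i^r$.
\end{enumerate}
\end{algo}
The matrices and the choices of $z_i^r$ may be arbitrary functions of the coins of earlier iterations.

A triple $(x,\lambda,w)$ is a \emph{KKT point} if, for some $x^*\in\RR^p$ and all $i$,
\begin{equation}\label{KKT}
x_i=w_i=x^*,\qquad\nabla f_i(x^*)+\lambda_i=0,\qquad\sum_j\lambda_j\in\fp g(x^*).
\end{equation}
For convex $g$ these are the conditions used in \cite{MMS}. We measure stationarity and disagreement together by
\[
R_r^2:=\frac1n\sum_i\dist\big(0,\tfrac1n\fp f(z_i^r)\big)^2+\beta^2\nn{\tilde z^r}^2 .
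\]

\begin{theorem}\label{T1}
Assume (A1)--(A4). Run Algorithm~\ref{A2} with any $t\ge1$ and with $0<\theta\le\theta_0$, where
\[
\sigma:=\rho^t,\qquad\tau:=(1-\sigma)\frac{\beta-2L}{\beta-L},\qquad\theta_0:=\frac{2^{-24}\,\tau^3}{1+n\sigma^2}.
\]
\begin{enumerate}[(i)]
\item Almost surely, $R_r\to0$ and every limit point of $(x^r,\lambda^r,w^r)$ is a KKT point. Its common value satisfies $x^*\in\prox_G(x^*-\nabla S(x^*))$.
\item Suppose that all agents start from the same point $x^0\in\operatorname{dom}g$. Put $\Delta:=(f(x^0)-\inf f)/n$ and $H:=\nn{\tilde\lambda^0}$. Then, for all $T\ge1$,
\[
\frac1T\sum_{r=0}^{T-1}\EE R_r^2\le\frac{900\,(\beta\Delta+H^2)}{\theta\,T}.
\]
\item Suppose that $f$ has the {\L}ojasiewicz property with exponent $\alpha$ and that $\theta\le(1-\alpha)\theta_0$. Then, almost surely, either $\|\bar w^r\|\to\infty$ or $(x^r,\lambda^r,w^r)$ converges to a KKT point. If $f$ is coercive, it converges almost surely.
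\end{enumerate}
\end{theorem}

\begin{remark}\label{rlin}
The theorem remains true if \eqref{local} is replaced by $x_i^{r+1}=w_i^{r+1}$ and $\lambda_i^{r+1}=-\nabla f_i(x_i^{r+1})$, which costs one gradient. With $\beta=3L$ and $t=\lceil\log(2n)/(1-\rho)\rceil$, the number $\theta_0$ exceeds an absolute constant. Taking $\theta=\theta_0$, a mean squared residual of $\epsilon^2$ is reached in $\cO((L\Delta+H^2)\epsilon^{-2})$ iterations, with a constant independent of $g$ and the network. With $t=1$ this bound is multiplied by $n(1-\rho)^{-3}$. For convex $g$ we claim no gain in rate over tracking methods.
\end{remark}

We next return to Algorithm~\ref{A1}. Put $\sigma_r:=\|M_r-J\|\le\rho^{t_r}$ and $\gamma:=\frac{1-\kappa}2-\kappa^2>0$.

\begin{theorem}\label{T2}
Assume (A1)--(A4) and let $g$ be convex. In Algorithm~\ref{A1}, $\nn{\tilde x^r}\to0$ and every limit point is a KKT point under any one of the following conditions:
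\begin{enumerate}[(a)]
\item $r\sigma_r\le\gamma/9$ for all large $r$;
\item $(x^r)$ is bounded and $\sum_r\sigma_r^2<\infty$;
\item $(x^r)$ is bounded, $\sigma_r\to0$, and the set of stationary values of $f$ has empty interior.
\end{enumerate}
\end{theorem}

These conditions are sharp already for two agents with the fixed matrix
\begin{equation}\label{W2}
W=\frac12\begin{pmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{pmatrix},\qquad0<\rho<1,\qquad\text{for which }\sigma_r=\rho^{t_r}.
\end{equation}

\begin{theorem}\label{T3}
Fix \eqref{W2} and $\beta>2L$. In each case below there are a problem with $g=0$ satisfying (A1)--(A2) and an initial point for which Algorithm~\ref{A1} behaves as described.
\begin{enumerate}[(a)]
\item The costs are quadratic, and $\liminf\nn{\tilde x^r}>0$ whenever $r\sigma_r\ge\kappa^{-2}$ for all large $r$.
\item Let positive integers $\underline t_r$ with $\sum_r\rho^{2\underline t_r}=\infty$ be given in advance. For some schedule $t_r\ge\underline t_r$, the iterates are bounded and have a limit point that is not a KKT point. The dimension $p$ is an absolute constant.
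\item The costs are linear, the iterates are bounded, and $\nn{\tilde x^r}\to0$ only if $\sigma_r\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{old} gives $\sigma_r\le r^{-1-\zeta}$. Theorem~\ref{T2}(a) therefore contains the theorem of \cite{MMS} and removes the boundedness used in its proof. By the two parts (b), a rule $t_r\ge\underline t_r$ guarantees KKT limit points for all bounded runs \emph{if and only if} $\sum_r\rho^{2\underline t_r}<\infty$. For such runs, $1+\zeta$ in \eqref{old} can be replaced by $\frac12+\zeta$ but not by $\frac12$. By the two parts (c), the exact condition for bounded runs on semialgebraic problems is $t_r\to\infty$, however slowly. This covers the sparse PCA problem of \cite{MMS}.
\end{remark}

\begin{remark}
Several ingredients have precedents. Breaking symmetry by rare random activation goes back to \cite{ALOHA}, and proximal steps are skipped at random, for a different purpose, in \cite{Skip}. We use the Moreau envelope as a potential as in \cite{DD}, and Theorem~\ref{T1}(iii) adapts the finite length argument of \cite{ABS} to a potential that is not monotone. The proof of Theorem~\ref{T2} uses the Douglas--Rachford envelope \cite{TP}, the usual treatment of summable perturbations \cite{WYZ}, and a Sard-type argument as in \cite{BHS}. Theorem~\ref{T3}(b) builds on Whitney's function that is not constant on an arc of critical points \cite{Wh}.
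\end{remark}

\section{Proof of the Main Results}\label{proofs}
The optimality condition in \eqref{local} is $\lambda_i^{r+1}=-\nabla f_i(x_i^{r+1})$. Hence, for $r\ge1$ in Algorithm~\ref{A1} and for $r\ge0$ in Algorithm~\ref{A2}, we have $u_i^r=x_i^r-\nabla S_i(x_i^r)$ and
\begin{equation}\label{basic}
\|x_i^{r+1}-w_i^{r+1}\|\le\kappa\|x_i^{r+1}-x_i^r\|,\qquad\|u_i^{r+1}-u_i^r\|\le(1+\kappa)\|x_i^{r+1}-x_i^r\|.
\end{equation}

\subsection{The randomised algorithm}
We work under the hypotheses of Theorem~\ref{T1} and omit the index $r$ when it is clear. Define
\[
d_i:=z_i-w_i,\qquad h_i:=x_i-w_i,\qquad e_i:=y_i-\bar w+\nabla S(\bar w),\qquad\varepsilon_i:=\|e_i\|+\|\tilde w_i\|.
\]
Let $A:=\{i:\xi_i=1\}$, $N:=|A|$ and $s:=\sum_{i\in A}\|d_i\|$. We use the constants
\[
\delta:=\frac{1-2\kappa}{1-\kappa},\qquad m:=\sqrt{1+n\sigma^2},\qquad B:=\frac{42m}\tau,\qquad\eta:=\frac\tau{128B^2}.
\]
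They satisfy $\tau=(1-\sigma)\delta\le1$, $\theta_0\le\eta/50$ and $\eta\le1/384$. The network error and the total residual are
\[
\cE_r:=\nn{\tilde y^r}+\frac6\delta\nn{h^r}+\frac{36}\tau\nn{\tilde w^r},\qquad D_r:=\big(\cE_r^2+\nn{d^r}^2\big)^{1/2}.
\]
Our potential is
\[
\Psi_r:=\Phi(\bar w^r)+\frac{\cE_r^2}{64B^2},\qquad\text{where }\Phi(w):=\inf_v\{F(v)+\|v-w\|^2\}\ge\inf F .
\]
We write $\EE_r$ for expectation given the coins of iterations $0,\dots,r-1$. Each iterate takes finitely many values, so all expectations below exist.

\begin{lemma}\label{lerr}
For every outcome of the coins, $\nn{\varepsilon^r}\le\cE_r$ and $\cE_{r+1}\le(1-\tau/2)\cE_r+Bs$.
\end{lemma}
\begin{proof}
By \eqref{mix} and induction, $\bar y=\bar u$. Therefore
\[
e_i=\tilde y_i+\bar h-\frac1n\sum_j\big(\nabla S_j(x_j)-\nabla S_j(\bar w)\big).
\]
Since $x_j-\bar w=h_j+\tilde w_j$, this gives $\nn\varepsilon\le\nn{\tilde y}+\frac32\nn h+\frac32\nn{\tilde w}\le\cE_r$.

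Next, $\|\bar b\|\le s$ and $\nn b^2\le ns^2$, so $\nn{M_rb}\le ms$ by \eqref{mix}. It follows that
\[
\nn{\tilde w^{r+1}}\le\sigma\nn{\tilde w}+ms,\qquad\nn{w^{r+1}-w^r}\le2\nn{\tilde w}+ms .
\]
Put $Q:=\nn h+2\nn{\tilde w}+ms$. The identity $x^{r+1}-x^r=h^{r+1}+(w^{r+1}-w^r)-h^r$ and \eqref{basic} give $(1-\kappa)\nn{x^{r+1}-x^r}\le Q$. Using \eqref{basic} again,
\[
\nn{h^{r+1}}\le(1-\delta)Q,\qquad\nn{\tilde y^{r+1}}\le\sigma\nn{\tilde y}+3Q .
\]
Adding these bounds with the weights in $\cE_{r+1}$, we obtain
\[
\cE_{r+1}\le\sigma\nn{\tilde y}+\frac6\delta\Big(1-\frac\delta2\Big)\nn h+\frac{36}\tau\Big(\sigma+\frac{1-\sigma}3\Big)\nn{\tilde w}+\Big(\frac6\delta+\frac{36}\tau\Big)ms .
\]
The claim follows because $\tau\le\min\{\delta,1-\sigma\}$.
\end{proof}

The local step enters the analysis only through \eqref{basic} and $\lambda_i=-\nabla f_i(x_i)$. Both hold for the variant in Remark~\ref{rlin}. The next lemma takes the place of nonexpansiveness: the points $z_i$ may be far apart, but each of them has a low objective value.

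\begin{lemma}\label{lenv}
For every $i$,
\begin{gather}
F(z_i)+\tfrac18\|z_i-\bar w\|^2\le\Phi(\bar w)+3\|e_i\|^2,\label{env}\\
\dist(0,\fp F(z_i))\le\tfrac32(\|d_i\|+\varepsilon_i),\qquad|\Psi_r-F(z_i)|\le3nD_r^2 .\label{sub}
\end{gather}
Moreover, $R_r^2\le7\beta^2D_r^2$.
\end{lemma}
\begin{proof}
The point $z_i$ minimises $G(v)+\langle\nabla S(\bar w)-e_i,v-\bar w\rangle+\frac12\|v-\bar w\|^2$. Add $S(\bar w)$ and apply \eqref{desc} at $z_i$ and at $v$. As $\kappa<\frac12$, this gives, for all $v$,
\[
F(z_i)+\tfrac14\|z_i-\bar w\|^2-\langle e_i,z_i-\bar w\rangle\le F(v)+\tfrac34\|v-\bar w\|^2-\langle e_i,v-\bar w\rangle .
\]
The two inner products are bounded in absolute value by $\frac18\|z_i-\bar w\|^2+2\|e_i\|^2$ and $\frac14\|v-\bar w\|^2+\|e_i\|^2$, respectively. Taking the infimum over $v$ proves \eqref{env}.

By Lemma~\ref{lprox}(i), $\fp F(z_i)$ contains $\bar w-z_i+\nabla S(z_i)-\nabla S(\bar w)+e_i$. Since $z_i-\bar w=d_i+\tilde w_i$, the first bound in \eqref{sub} follows. For the second, \eqref{env} gives $F(z_i)-\Psi_r\le3\varepsilon_i^2\le3nD_r^2$, while the definition of $\Phi$ gives
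\[
\Psi_r-F(z_i)\le(\|d_i\|+\varepsilon_i)^2+\cE_r^2\le(2n+1)D_r^2 .
\]
Finally, $\nn{\tilde z}\le\nn{z-\bar w}$, so $R_r^2\le2\beta^2(\frac94+1)(\nn d^2+\nn\varepsilon^2)\le7\beta^2D_r^2$.
\end{proof}

\begin{lemma}\label{lpath}
For every outcome of the coins, $\Psi_{r+1}\le\Psi_r-\cG_r+\cH_r$, where
\[
\cG_r:=\eta\cE_r^2+1_{\{N=1\}}\sum_{i\in A}\frac{\|d_i\|^2}{32},\qquad
\cH_r:=\sum_{i\in A}(3\varepsilon_i^2+\cE_r^2)+1_{\{N\ge2\}}\,3N\sum_{i\in A}\|d_i\|^2 .
\]
\end{lemma}
\begin{proof}
We have $\bar w^{r+1}=\bar w+\sum_{j\in A}d_j$, so $\Phi(\bar w^{r+1})=\Phi(\bar w)$ if $N=0$. For $i\in A$, choosing $v=z_i$ in the definition of $\Phi$ gives
\[
\Phi(\bar w^{r+1})\le F(z_i)+\Big\|\tilde w_i-\sum_{j\in A\setminus\{i\}}d_j\Big\|^2 .
\]
Combine this with \eqref{env} and $\|z_i-\bar w\|^2\ge\frac12\|d_i\|^2-\|\tilde w_i\|^2$ to get
\[
\Phi(\bar w^{r+1})-\Phi(\bar w)\le
\begin{cases}3\varepsilon_i^2-\frac1{16}\|d_i\|^2,&N=1,\\[2pt] 3\varepsilon_i^2+2s^2,&N\ge2.\end{cases}
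\]
Now square the recursion of Lemma~\ref{lerr}. Using $s=0$ when $N=0$ and $(a+b)^2\le2a^2+2b^2$ otherwise,
\[
\frac{\cE_{r+1}^2-\cE_r^2}{64B^2}\le-\eta\cE_r^2+1_{\{N\ge1\}}\cE_r^2+\frac{s^2}{32}.
\]
Add the last two displays and use $s^2\le N\sum_{i\in A}\|d_i\|^2$.
\end{proof}

The gain $\cG_r$ outweighs the loss $\cH_r$ on average. For part (iii) we need this to remain true after any concave change of scale.

\begin{lemma}\label{ldom}
Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$. It may depend on earlier coins. Then
\[
\EE_r\,\omega(\cH_r)\le\frac{5\theta}\eta\,\EE_r\,\omega(\cG_r),\qquad\omega(D_r^2)\le\frac{65n}\theta\,\EE_r\,\omega(\cG_r).
\]
In addition, $\EE_r\cG_r\ge\theta D_r^2/64$.
\end{lemma}
\begin{proof}
The function $\omega$ is subadditive, and $\omega(Ca)\le C\omega(a)$ for $C\ge1$. Each event $\{A=\{i\}\}$ has probability $\frac\theta n(1-\frac\theta n)^{n-1}\ge\frac\theta{2n}$. Since $\theta\le\eta$, this proves the last claim. It also shows that $\EE_r\omega(\cG_r)\ge\max\{U_1,U_2\}$, where
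\[
U_1:=\omega(\eta\cE_r^2),\qquad U_2:=\frac\theta{2n}\sum_i\omega\big(\|d_i\|^2/32\big).
\]
The second claim follows from $\omega(D_r^2)\le U_1/\eta+64nU_2/\theta$.

For the first claim, note that $\EE_r[\xi_iN1_{\{N\ge2\}}]\le2\EE_r[\xi_i(N-1)]\le2\theta^2/n$. By subadditivity, Jensen's inequality and $\nn\varepsilon\le\cE_r$,
\begin{align*}
\EE_r\omega(\cH_r)&\le\frac\theta n\sum_i\omega(3\varepsilon_i^2+\cE_r^2)+\frac{192\,\theta^2}n\sum_i\omega\big(\|d_i\|^2/32\big)\\
&\le\theta\,\omega(4\cE_r^2)+384\,\theta U_2\ \le\ \frac{4\theta}\eta U_1+\frac\theta\eta U_2 .\qedhere
\end{align*}
\end{proof}

The potential may cross its limit infinitely often. The following inequality allows for this.

\begin{lemma}\label{lsign}
For $\nu\in(0,1)$ and $Y\in\RR$, put $\varphi(a):=\operatorname{sign}(a)|a|^\nu$ and $\omega_Y(a):=(|Y|+a)^\nu-|Y|^\nu$. Then, for all $P,Q\ge0$,
\[
\varphi(Y-P+Q)-\varphi(Y)\le-\omega_Y(P)+\frac5\nu\,\omega_Y(Q).
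\]
\end{lemma}
\begin{proof}
Let $a>0$. Integrating $\varphi'(Y-v)\ge\nu(|Y|+v)^{\nu-1}$ over $v\in[0,a]$ gives $\varphi(Y-a)-\varphi(Y)\le-\omega_Y(a)$. Together with subadditivity, this settles the case $Q\le P$.

For $v<v'$ we have $\varphi(v')-\varphi(v)\le2(v'-v)(|v|+|v'|)^{\nu-1}$. For $0\le v<v'$ this follows from $v^\nu\ge v\,(v')^{\nu-1}$, and the case $v<v'\le0$ is symmetric. For opposite signs it follows from $|v|^\nu+|v'|^\nu\le2(|v|+|v'|)^\nu$. Also $|Y|+a\le2(|Y|+|Y+a|)$, and by concavity
\begin{equation}\label{omega}
\omega_Y(a)\ge\nu a(|Y|+a)^{\nu-1}.
\end{equation}
Hence $\varphi(Y+a)-\varphi(Y)\le\frac4\nu\omega_Y(a)$. If $Q>P$, apply this with $a=Q$ and use that $\varphi$ and $\omega_Y$ are increasing.
\end{proof}

\subsubsection*{Proof of Theorem \ref{T1}}
Lemmas~\ref{lpath} and~\ref{ldom}, with $\omega(a)=a$, give
\begin{equation}\label{super}
\EE_r\Psi_{r+1}\le\Psi_r-\frac\theta{128}D_r^2,\qquad\text{and so}\qquad\sum_r\EE D_r^2\le\frac{128(\Psi_0-\inf F)}\theta .
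\end{equation}

(i) By \eqref{super} and the supermartingale convergence theorem, almost surely $D_r\to0$ and $\Psi_r$ has a finite limit $\Psi_\infty$. Then $R_r$, $d^r$, $h^r$, $\tilde w^r$ and $e^r$ all tend to zero. Along any subsequence with $\bar w^r\to x^*$, we therefore have
\[
x_i^r,\,w_i^r,\,z_i^r\to x^*,\qquad\lambda_i^r\to-\nabla f_i(x^*),\qquad y_i^r\to x^*-\nabla S(x^*).
\]
Lemma~\ref{lprox} gives $x^*\in\prox_G(x^*-\nabla S(x^*))$ and $-\nabla S(x^*)\in\fp G(x^*)$, which proves \eqref{KKT}. It also gives $F(z_i^r)\to F(x^*)$ along the subsequence. By \eqref{sub}, $F(x^*)=\Psi_\infty$.

(ii) With a common initial point, $\cE_0=H/\beta$ and $\Phi(\bar w^0)\le F(x^0)$. Thus $\Psi_0-\inf F\le\Delta/\beta+H^2/\beta^2$. Combine this with \eqref{super} and $R_r^2\le7\beta^2D_r^2$.

(iii) The function $F$ inherits the {\L}ojasiewicz property. Countably many of the neighbourhoods in Definition~\ref{dloj} cover the set of pairs $(x^*,F(x^*))$ with $x^*$ stationary. Within one neighbourhood, all such pairs have the same value. So $F$ has at most countably many stationary values.

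Fix one of them, $v$, and let $\nu:=1-\alpha$. As $25\theta/(\nu\eta)\le\frac12$, Lemmas~\ref{lpath}--\ref{lsign} give
\[
\EE_r\,\varphi(\Psi_{r+1}-v)\le\varphi(\Psi_r-v)-\frac\theta{130n}\,\omega_{\Psi_r-v}(D_r^2).
\]
Since $\varphi(\Psi_r-v)\ge\varphi(\inf F-v)$, we may take expectations and sum. By countability, almost surely
\begin{equation}\label{allv}
\sum_r\omega_{\Psi_r-v}(D_r^2)<\infty\quad\text{for every stationary value $v$ of $F$.}
\end{equation}

Fix an outcome for which \eqref{allv} and the conclusions in the proof of (i) hold, and suppose that $\|\bar w^r\|\not\to\infty$. Let $x^*$ be a limit point of $(\bar w^r)$, put $v:=F(x^*)=\Psi_\infty$, and let $\varrho$ be the radius in Definition~\ref{dloj} for $F$ at $x^*$. Define $I:=\{r:\|\bar w^r-x^*\|<\varrho/2\}$. For large $r\in I$, the {\L}ojasiewicz inequality applies at $z_1^r$. By \eqref{sub}, $D_r\to0$ and $2\alpha\ge1$,
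\[
(|\Psi_r-v|+D_r^2)^\alpha\le|F(z_1^r)-v|^\alpha+(4nD_r^2)^\alpha\le C'D_r
\]
for some constant $C'$. Now \eqref{omega} and \eqref{allv} yield $\sum_{r\in I}D_r<\infty$.

Choose $r_0$ such that $\|\bar w^{r_0}-x^*\|<\varrho/4$ and $n\sum_{r\in I,\,r\ge r_0}D_r<\varrho/4$. Since $\|\bar w^{r+1}-\bar w^r\|\le nD_r$, induction shows that every $r\ge r_0$ belongs to $I$. Thus $(\bar w^r)$ has finite length and converges to $x^*$, and the other variables converge as in (i). Finally, $F(z_1^r)\to\Psi_\infty$ by \eqref{sub}. If $f$ is coercive, then $(z_1^r)$ is bounded, and so is $(\bar w^r)$.\hfill$\blacksquare$

\subsection{The unmodified algorithm}
Let $g$ be convex and consider Algorithm~\ref{A1} for $r\ge1$. Define
\[
\ell_i(x_i,v):=S_i(x_i)+\langle\nabla S_i(x_i),v-x_i\rangle+\tfrac12\|v-x_i\|^2,\qquad
V(x):=\min_v\Big\{G(v)+\frac1n\sum_i\ell_i(x_i,v)\Big\}.
\]
By \eqref{desc}, $\ell_i(x_i,v)\ge S_i(v)$, so $V\ge\inf F$. The average of the $\ell_i$ equals $\frac12\|v-\bar u\|^2$ plus a continuous function of $x$, where $u_i=x_i-\nabla S_i(x_i)$. Hence $V$ is continuous, and the minimum defining $V_r:=V(x^r)$ is attained at $q^r:=\prox_G(\bar u^r)$. Put
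\[
a_r:=\nn{x^{r+1}-x^r},\qquad\epsilon_r:=\nn{w^{r+1}-q^r}.
\]
Nonexpansiveness, \eqref{mix} and \eqref{basic} give
\begin{equation}\label{eps}
\epsilon_r\le\sigma_r\nn{\tilde u^r},\qquad\nn{x^r-q^r}\le\tfrac32a_r+\epsilon_r .
\end{equation}

\begin{lemma}\label{lV}
For $r\ge1$, we have $V_{r+1}-V_r\le-\frac\gamma2a_r^2+\frac9{8\gamma}\epsilon_r^2$.
\end{lemma}
\begin{proof}
Fix $i$ and write $w=w_i^{r+1}$. The function $\Lambda(x):=S_i(x)+\langle\lambda_i^r/\beta,x-w\rangle+\frac12\|x-w\|^2$ is $(1-\kappa)$-strongly convex, with minimiser $x_i^{r+1}$. Moreover,
\[
\ell_i(x_i^r,w)=\Lambda(x_i^r),\qquad\ell_i(x_i^{r+1},w)=\Lambda(x_i^{r+1})+\|x_i^{r+1}-w\|^2 .
\]
By \eqref{basic}, it follows that $\ell_i(x_i^{r+1},w)-\ell_i(x_i^r,w)\le-\gamma\|x_i^{r+1}-x_i^r\|^2$.

The difference $\ell_i(x_i^{r+1},\cdot)-\ell_i(x_i^r,\cdot)$ is affine, with gradient $u_i^r-u_i^{r+1}$. Evaluating it at $q^r$ and averaging over $i$ gives
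\[
V_{r+1}-V_r\le\frac1n\sum_i\big(\ell_i(x_i^{r+1},q^r)-\ell_i(x_i^r,q^r)\big)\le-\gamma a_r^2+\tfrac32a_r\epsilon_r .
\]
Young's inequality finishes the proof.
\end{proof}

\subsubsection*{Proof of Theorem \ref{T2}}
Suppose that, along a subsequence, $a_r,\epsilon_r\to0$ and $x^r$ converges. By \eqref{eps}, all the $x_i^r$ and $q^r$ have a common limit $x^*$ along it, and $x^*=\prox_G(x^*-\nabla S(x^*))$. Thus
\begin{equation}\label{lim}
x^*\text{ is stationary, and }V_r\to F(x^*)\text{ along the subsequence.}
\end{equation}
We also have $\nn{w^r-x^r}\le a_{r-1}$ for $r\ge2$, and $\nn{\tilde x^r}\le\nn{x^r-q^r}$. It therefore suffices to show that $a_r,\epsilon_r\to0$.

(a) Let $r\sigma_r\le\gamma/9$ for $r\ge r_0\ge1$. By \eqref{basic} and \eqref{eps},
\[
\epsilon_r\le\frac\gamma{9r}\Big(\nn{\tilde u^{r_0}}+\frac32\sum_{k=r_0}^ra_k\Big).
\]
Hardy's inequality states that $\sum_{r=1}^T(\frac1r\sum_{k=1}^rc_k)^2\le4\sum_{r=1}^Tc_r^2$ for all $c_k\ge0$. It gives
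\[
\sum_{r=r_0}^T\epsilon_r^2\le C+\frac{2\gamma^2}9\sum_{r=r_0}^Ta_r^2,
\]
with $C$ independent of $T$. Summing Lemma~\ref{lV}, we get $\frac\gamma4\sum_{r=r_0}^Ta_r^2\le V_{r_0}-\inf F+\frac{9C}{8\gamma}$. So $(a_r)$ and $(\epsilon_r)$ are square summable.

(b) Here $(u^r)$ is bounded, so $\sum_r\epsilon_r^2<\infty$. Lemma~\ref{lV} then gives $\sum_ra_r^2<\infty$.

(c) Here $\epsilon_r\to0$ and $(V_r)$ is bounded. Suppose that $(V_r)$ does not converge. Pick a number $v$ strictly between its lower and upper limits that is not a stationary value of $F$. Then $V_r\le v<V_{r+1}$ for infinitely many $r$. For these $r$, Lemma~\ref{lV} gives $a_r\le\frac3{2\gamma}\epsilon_r$ and $V_{r+1}-V_r\le\frac9{8\gamma}\epsilon_r^2$. Along them, $a_r\to0$ and $V_r\to v$. Passing to a subsequence on which $x^r$ converges contradicts \eqref{lim}. Hence $(V_r)$ converges, and Lemma~\ref{lV} gives $a_r\to0$.\hfill$\blacksquare$

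\section{Examples and Sharpness}\label{ex}
All examples use the matrix \eqref{W2} and the multipliers $\lambda_i^0=-\nabla f_i(x_i^0)$. The update $x_i^{r+1}$ in \eqref{local} is then the unique solution of
\begin{equation}\label{impl}
x+\nabla S_i(x)=w_i^{r+1}+\nabla S_i(x_i^r).
\end{equation}
The auxiliary symbols of Section~\ref{proofs} are no longer needed, and some are reused.

\subsubsection*{The role of the coins}
Let $f_1(x)=-x$ and $f_2(x)=x$, let $g$ be the indicator of $\{-1,1\}$, and take $x^0=0$. Then $x^r=w^r$ and $\lambda^r=(1,-1)$. In Algorithm~\ref{A1}, $M_ru^r$ is always a positive multiple of $(1,-1)$. So $x^r=(1,-1)$ for all $r\ge1$, however quickly $t_r$ grows.

Tracking and damping do not cure this. Replace $n\xi_i^r$ in Algorithm~\ref{A2} by its mean $\theta$. By induction, the arrays $w^r$ and $y^r$ are multiples of $(1,-1)$, and
\[
w_1^{r+1}=\sigma\big((1-\theta)w_1^r+\theta\big)\ge w_1^r,\qquad y_1^{r+1}=\sigma y_1^r+w_1^{r+1}-w_1^r>0 .
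\]
Hence $z^r=(1,-1)$ forever, for every $\theta$ and $t$. With the coins and $\theta\le\theta_0$, Theorem~\ref{T1}(i) shows that almost surely $z_1^r=z_2^r$ for all large $r$.

\subsubsection*{Proof of Theorem \ref{T3}(a) and (c)}
For (a), take $f_2(x)=-f_1(x)=\frac L2x^2$. Write $x^r=(a^r+b^r,a^r-b^r)$, with $a^0=1$ and $b^0=0$. Equation \eqref{impl} becomes
\[
a^{r+1}=a^r+\kappa b^{r+1},\qquad(1-\kappa^2)b^{r+1}=\sigma_r(b^r+\kappa a^r).
\]
Thus $b^{r+1}\ge\kappa\sigma_ra^r>0$, and $a^{r+1}\ge(1+1/r)a^r$ for large $r$. So $\liminf a^r/r>0$, and therefore $\liminf b^r>0$.

For (c), take $f_1(x)=-x$, $f_2(x)=x$ and $x^0=0$. Then $x^r=(b^r,-b^r)$ with $b^{r+1}=\sigma_r(b^r+1/\beta)$. This sequence is bounded, and $b^{r+1}\ge\sigma_r/\beta$.\hfill$\blacksquare$

\medskip
For part (b), we let consensus errors carry the iterates up an arc of critical points, from which they repeatedly slide down. We need two classical facts. Let $d_\circ$ be the distance on the circle $\RR/\mathbb Z$.
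\begin{itemize}
\item (Assouad's embedding \cite{As}.) There are $k$, $C$ and $\Gamma:\RR/\mathbb Z\to\RR^k$ with $\Gamma(0)=0$ and $d_\circ(s,s')\le\|\Gamma(s)-\Gamma(s')\|^2\le Cd_\circ(s,s')$.
\item (Whitney's extension theorem \cite[Ch.~VI]{St}.) Let values $\psi(a)$ and vectors $\psi'(a)$ be given on a compact set. Suppose that $\psi'$ is Lipschitz and that $|\psi(a')-\psi(a)-\langle\psi'(a),a'-a\rangle|\le C\|a'-a\|^2$ on that set. Then $\psi$ has a compactly supported extension whose gradient is Lipschitz and equals $\psi'$ on the set.
\end{itemize}
Put $P(s):=(\Gamma(s),s)$ for $s\in[0,1]$. Considering $|s-s'|\le\frac12$ and $|s-s'|>\frac12$ separately, we see that
\begin{equation}\label{snow}
\|P(s)-P(s')\|^2\ge|s-s'|/2 .
\end{equation}

\begin{lemma}\label{lpsi}
There is a bounded function $\psi:\RR^{k+1}\to\RR$ with Lipschitz gradient such that $\nabla\psi(P(s))=0$ and $\nabla\psi(0,s)=(0,-\pi\sin\pi s)$ for all $s\in[0,1]$.
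\end{lemma}
\begin{proof}
Prescribe these gradients, together with the value $\cos\pi s$ at both $P(s)$ and $(0,s)$. The arc and the segment meet only at $s=0$ and $s=1$, where the data agree. Whitney's conditions hold for two points of the segment by smoothness of the cosine, and for two points of the arc by \eqref{snow}. For a pair $P(s)$, $(0,s')$, the data differ from those of the smooth function $(v,s)\mapsto\cos\pi s$ only in the gradient at $P(s)$. That difference has norm
\[
\pi\sin\pi s\le\pi^2d_\circ(s,0)\le\pi^2\|\Gamma(s)\|\le\pi^2\|P(s)-(0,s')\|,
\]
so the conditions hold for these pairs as well.
\end{proof}

\subsubsection*{Proof of Theorem \ref{T3}(b)}
We prescribe a path and a schedule, and then build costs that generate the path.

\emph{Parameters.} Choose $\mu\in(0,\frac1{10}]$ so that $\mu\psi$ is $\frac\kappa2$-smooth. Let $K\ge6$ be an integer, to be fixed below. Choose multiples $T_r\ge\underline t_r$ of $K+2$ such that
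\[
T_r\to\infty,\qquad\rho^{T_r}\le1-\sqrt\rho,\qquad\sum_r\rho^{2T_r}=\infty .
\]
To obtain them, cut time into finite blocks with $\sum\rho^{2\underline t_r}\ge\rho^{-2j}$ on block $j$. On that block add $j$ and a fixed constant to $\underline t_r$, and round up. A \emph{stage} is the finite set of all times that share one value of $T_r$. Put
\[
\varrho_r:=(1-\sqrt\rho)\rho^{T_r+K+2},\qquad\delta_r:=2\varrho_r^2/K\le\tfrac13 .
\]
Then $\delta_r\to0$ and $\sum_r\delta_r=\infty$.

\emph{The path.} We define points $a^r\in\RR^{k+1}$ with last coordinate $s^r\in(0,1)$, starting from $a^0=(0,\frac14)$. Step $r$ is of one of three kinds.
\begin{itemize}
\item \emph{Descent:} $a^{r+1}=(0,s^{r+1})$, where $s^{r+1}-\mu\pi\sin\pi s^{r+1}=s^r$. We set $t_r=T_r+K$.
\item \emph{Climb:} $a^{r+1}=P(s^r-\delta_r)$. We set $t_r=T_r+(j\bmod K)$, where $j$ is the number of earlier climbing steps in the same stage.
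\item \emph{Exit:} $a^{r+1}=(0,s^r)$. We set $t_r=T_r+K+1$.
\end{itemize}
Descend until the first time $r$ at which $1-s^r\le\delta_r$ and every stage containing an earlier climb or exit has ended. Then climb as long as $s^r>\delta_r$, make one exit step, and repeat.

The map $s\mapsto s-\mu\pi\sin\pi s$ is an increasing bijection of $[0,1]$. It lies below the identity on $(0,1)$ and has slope greater than one at $s=1$. In an endless descent, $1-s^r$ would therefore be summable, so $1-s^r\le\delta_r$ would hold infinitely often. Hence every descent ends. Every climb ends too, since $\sum_r\delta_r=\infty$. Each descent goes from $s\le\frac13$ to $s\ge\frac23$ in increments smaller than $\frac13$. Thus infinitely many descent steps end with $s^{r+1}\in[\frac13,\frac23]$.

Call climbing and exit steps \emph{forced}, and put
\[
\zeta_r:=a^r-a^{r+1}-\mu\nabla\psi(a^{r+1}).
\]
For descent steps, $\zeta_r=0$. For forced steps, $\|\zeta_r\|\le C_1\sqrt{\delta_r}$ with an absolute constant $C_1$. This follows from the upper bound on $\Gamma$ and Lemma~\ref{lpsi}, because $1-s^{r+1}\le2\delta_r$ at the first step of a climb and $s^r\le\delta_r$ at an exit.

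\emph{Separation.} Let $b^0=0$ and $b^{r+1}=\rho^{t_r}(1+b^r)$, and put $X^r:=(a^r,b^r)$. By induction, $1+b^r\le\rho^{-1/2}$, so $b^{r+1}\in[\rho^{t_r},\rho^{t_r-1/2}]$. We claim that
\begin{equation}\label{sep}
\|X^{r+1}-X^{l+1}\|\ge\varrho_r\qquad\text{for every forced $r$ and every $l\ge-1$ with $l\ne r$.}
\end{equation}
If $l=-1$ or $t_l\ne t_r$, then $|b^{r+1}-b^{l+1}|\ge(1-\sqrt\rho)\rho^{t_r}\ge\varrho_r$. If $t_l=t_r$, the two steps belong to the same stage and are of the same kind. All forced steps of a stage lie in a single climb and its exit. So both are steps of one climb, and their counters $j$ differ by at least $K$. Hence $|s^{r+1}-s^{l+1}|\ge K\delta_r$, and \eqref{snow} gives \eqref{sep}.

\emph{The costs.} Fix a $C^\infty$ function $\chi$ on $\RR^{k+2}$ that equals one near the origin and is supported in the ball of radius $\frac13$. For $X=(a,b)$, define
\[
\phi(X):=\mu\psi(a)+\sum_{r\text{ forced}}\langle\zeta_r,a-a^{r+1}\rangle\,\chi\Big(\frac{X-X^{r+1}}{\varrho_r}\Big).
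\]
By \eqref{sep}, the summands have disjoint supports, and each support contains only one point of the path. The summands and their gradients tend to zero uniformly. Their Hessians are bounded by a fixed multiple of $\|\zeta_r\|/\varrho_r$, hence by $C_2/\sqrt K$ with $C_2$ absolute. Choose $K$ with $C_2/\sqrt K\le\kappa/2$. The series then converges in $C^1$, and $\phi$ is bounded and $\kappa$-smooth. Moreover,
\[
\nabla\phi(X^r)=(A^r,0),\qquad\text{where }A^0:=\mu\nabla\psi(a^0)\text{ and }A^{r+1}:=a^r-a^{r+1}.
\]
Set $f_1(a,b):=\beta(\phi(a,b)-b)$ and $f_2(a,b):=f_1(a,-b)$. Both are $L$-smooth, and their sum is bounded.

Start both agents at $X^0$. We show by induction that $x_1^r=(a^r,b^r)$ and $x_2^r=(a^r,-b^r)$. With the upper sign for agent 1, the induction hypothesis gives
\[
\nabla S_i(x_i^r)=(A^r,\mp1),\qquad u_i^r=\big(a^r-A^r,\pm(1+b^r)\big),\qquad w_i^{r+1}=(a^r-A^r,\pm b^{r+1}).
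\]
At $x=(a^{r+1},\pm b^{r+1})$, both sides of \eqref{impl} equal $(a^r,\pm(b^{r+1}-1))$, which completes the induction.

The iterates are therefore bounded. After each descent step that ends with $s^{r+1}\in[\frac13,\frac23]$,
\[
\|\lambda_1^{r+1}+\lambda_2^{r+1}\|=2\beta\mu\pi\sin\pi s^{r+1}\ge\beta\mu\pi .
\]
There are infinitely many such steps. As $g=0$, any limit point along them violates \eqref{KKT}.\hfill$\blacksquare$

\section{Conclusion}\label{con}
Tracking and private coins allow a modified ADMM to reach stationary points with one consensus step per iteration, with no convexity or continuity assumption on the regulariser. For the unmodified algorithm, the consensus error that can be tolerated is of order $1/r$ in general, square summable for bounded runs, and merely vanishing for bounded runs on semialgebraic problems. Our results are theoretical: the constant in $\theta_0$ is very conservative, and we have not tested the method numerically. We do not know the best dependence on $n$ and $\rho$ when $t=1$. The schedule in Theorem~\ref{T3}(b) oscillates, and whether nondecreasing schedules may grow more slowly remains open.

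\end{document}
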